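\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\db}{\bar\partial_t}

\begin{document}
\title{\bf Global Stabilization of the One-Dimensional Chafee--Infante Equation by Static Linear Feedback from One Nodal Value, and Its Finite Element Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Chafee--Infante equation on an interval with the static linear feedback $-\sum_j y(x_j,t)b_j(x)$. We prove that actuators $b_j$ making the zero state globally exponentially stable exist if and only if no unstable or neutral eigenfunction vanishes at all the nodes $x_j$. Thus one suitably placed node and one actuator suffice, for any number of unstable modes and any decay rate. The actuator is spread over the interval and oscillates rapidly, and the cubic term turns the oscillation into damping. A bounded number of point sensors and point actuators with a constant gain matrix cannot achieve this. In smooth bounded domains of higher dimension, finitely many nodes in any prescribed open set suffice. On the interval, the finite element backward Euler scheme inherits global stability for small mesh size $h$ and time step $k$. For smooth compatible data and meshes containing the nodes, the errors in the state and the control are of order $h^2+k$ and decay exponentially in time. The size and frequency of the actuators, and the thresholds for $h$ and $k$, are not explicit.
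\end{abstract}

\section{Introduction.}
We study the Chafee--Infante (CI) equation
\begin{equation}\label{CI}
y_t-\nu y_{xx}-\gamma y+\delta y^3=0,\quad x\in(0,1),\ t>0,\qquad y(x,0)=y_0(x),
\end{equation}
where $\nu,\gamma,\delta>0$, under mixed, Dirichlet or Neumann conditions:
\begin{subequations}\label{BC}
\begin{align}
y(0,t)=y_x(1,t)&=0,\label{mixed}\\
y(0,t)=y(1,t)&=0,\\
y_x(0,t)=y_x(1,t)&=0.\label{neu}
\end{align}
\end{subequations}
The steady state $y=0$ has about $\pi^{-1}\sqrt{\gamma/\nu}$ unstable modes. Azouani and Titi \cite{AT} stabilized it globally by feeding back an interpolant of the state. For nodal values at $x_1,\dots,x_N$, their closed loop has the form
\begin{equation}\label{CL}
y_t-\nu y_{xx}-\gamma y+\delta y^3=-\sum_{j=1}^N y(x_j,t)\,b_j(x),
\end{equation}
with $b_j$ a multiple of the characteristic function of a cell. This law is linear and \emph{static}: it is independent of time and uses no observer or memory. Singh and Kundu \cite{SK} analyzed its finite element approximation under conditions that force $N\ge\sqrt{1+\gamma/\nu}$. In their Example 5.3, five nodal values suffice numerically where these conditions ask for thirteen. This raises the question of how many are really needed.

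The number of unstable modes is proposed as the necessary order of magnitude in \cite[Remark 2.1]{AT}. On the other hand, Kukavica \cite{Ku} showed that two close nodes determine the long-time behavior. Lunasin and Titi \cite[Section 3]{LT} record, as an open problem going back to \cite{AT}, the question whether two controllers at such nodes can stabilize the zero state.

Local stabilization with one input follows from pole placement \cite{Tr}; see \cite{KOY,XXZ} for recent results on the CI equation with small data. Coron and Tr\'elat \cite{CT} steer between connected steady states with one time-dependent boundary control. The global feedback results known to us either let the number of actuators grow with the instability \cite{AT,KF}, or impose quantitative conditions on the reaction term \cite{KK,KF,LP}. A single actuator is used for linear equations in \cite{AKR}, but it moves in time.

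We settle the question for static linear laws. Our main results are the following.
\begin{itemize}
\item Actuators for which \eqref{CL} is globally exponentially stable exist exactly when no unstable or neutral eigenfunction vanishes at all the nodes. One node suffices for all $\nu,\gamma,\delta$ and every decay rate (Theorem \ref{main}).
\item In higher dimensions, finitely many nodes in an arbitrarily small ball suffice (Theorem \ref{multi}). We do not bound their number.
\item The shape of the actuators matters. With Dirac masses at two interior nodes, or at any fixed number of them, no constant gain matrix stabilizes the linearization once $\gamma/\nu$ is large (Theorem \ref{point}).
\item On the interval, the finite element backward Euler scheme is globally exponentially stable for small $h$ and $k$. For smooth compatible data and meshes containing the nodes, it satisfies optimal error estimates that decay in time (Theorems \ref{dstab} and \ref{err}).
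\end{itemize}

The idea is as follows for $N=1$. We take $b=\beta-K\nu\Psi''$, where $\beta$ stabilizes the linearization and $\Psi$ oscillates rapidly, has mean square close to one, and vanishes near $x_1$. Then $y\approx w-Kw(x_1,t)\Psi$, and averaging the cube gives, approximately,
\[
w_t-\nu w_{xx}-\gamma w+\delta w^3+3\delta K^2w(x_1,t)^2\,w=-w(x_1,t)\beta .
\]
The new term damps all modes whenever the sensor reads a nonzero value. It is a scalar multiple of $w$, so it does not disturb the local stability given by $\beta$, however large $K$ is. Unique continuation then shows that a solution cannot keep the reading small without becoming small itself.

Stabilization by oscillations in time is the classical idea of vibrational control \cite{Me,BH}; see also \cite{CMTZ}. The use of a nonlinearity to create new control directions goes back, for fluid equations, to \cite{AS}. Here the oscillation is in space and its amplitude is the measured value, which keeps the law linear and autonomous.

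We use the following notation.
\begin{itemize}
\item $(\cdot,\cdot)$ and $\norm\cdot$ are the inner product and norm of $L^2$. The norms of $H^m$ and $L^\infty$ are $\norm\cdot_m$ and $\norm\cdot_\infty$, and $C$ is a generic positive constant.
\item $V$ is the subspace of $H^1(0,1)$ defined by the Dirichlet conditions in \eqref{BC}, and $A=-\nu\partial_x^2$ with the chosen boundary conditions.
\item The eigenvalues of $A$ are $\lambda_m=\nu\mu_m^2$, $m\ge0$, with normalized eigenfunctions $\phi_m$. In the three cases of \eqref{BC}, $\mu_m=(m+\frac12)\pi$, $(m+1)\pi$, $m\pi$, and $\phi_m$ is a multiple of $\sin\mu_mx$, $\sin\mu_mx$, $\cos\mu_mx$.
\item $\ell(v)=(v(x_1),\dots,v(x_N))$ and $B\xi=\sum_j\xi_jb_j$. We define $\beta\xi$ from functions $\beta_j$ in the same way.
\end{itemize}

Section 2 treats the continuous problem and Section 3 its discretization. Section 4 revisits two examples from \cite{SK}. A regularity lemma is proved in the Appendix.

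\section{Stabilization.}
Let $x_j\in[0,1]$ and $b_j\in L^2(0,1)$. The weak form of \eqref{CL} is
\[
(y_t,\chi)+a(y,\chi)+\delta(y^3,\chi)=0\quad\forall\chi\in V,\qquad
a(v,\chi)=\nu(v_x,\chi_x)-\gamma(v,\chi)+(B\ell(v),\chi).
\]
Since $|\ell(v)|\le C\norm v_1$, there is $c_b>0$ such that
\begin{equation}\label{gar}
a(v,v)\ge\tfrac\nu2\norm v_1^2-c_b\norm v^2 .
\end{equation}
The cubic term is monotone, so the Galerkin method gives a unique global solution for each $y_0\in L^2$. It depends continuously on $y_0$ and on $\delta\ge0$.

Fix $\alpha\ge0$. Our condition on the nodes is
\begin{equation}\tag{H}\label{H}
\ell(\phi)\ne0\ \text{ for every eigenfunction $\phi$ of $A$ with eigenvalue at most }\gamma+\alpha .
\end{equation}

\begin{theorem}\label{main}
Under any of the boundary conditions \eqref{BC}, condition \eqref{H} holds if and only if there are $b_1,\dots,b_N\in L^2(0,1)$, $\alpha'>\alpha$ and $C_*>0$ such that the solutions of \eqref{CL} satisfy
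\begin{equation}\label{GES}
\norm{y(t)}\le C_*e^{-\alpha't}\norm{y_0}\qquad\text{for all }y_0\in L^2(0,1),\ t\ge0 .
\end{equation}
In that case the $b_j$ can be chosen in $C_c^\infty(0,1)$, and $\norm{y(t)}_\infty\le Ce^{-\alpha't}$ for $t\ge1$, with $C$ independent of $y_0$.

In particular, $N=1$ suffices for all $\nu,\gamma,\delta,\alpha$ if $x_1$ is irrational or is an endpoint with a Neumann condition.
\end{theorem}

\begin{theorem}\label{multi}
Let $\Omega\subset\mathbb R^d$ be a smooth, bounded, connected domain with Dirichlet or Neumann conditions, and let $\mathcal O\subset\Omega$ be open and nonempty. For every $\alpha\ge0$ there are finitely many $x_j\in\mathcal O$ and $b_j\in C_c^\infty(\Omega)$, and $\alpha'>\alpha$, such that the solutions of \eqref{CL}, with $\Delta y$ in place of $y_{xx}$, satisfy
\begin{equation}\label{GESinf}
\norm{y(t)}_\infty\le Ce^{-\alpha't}\norm{y_0}_\infty\qquad\text{for all }y_0\in L^\infty(\Omega),\ t\ge0 .
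\end{equation}
\end{theorem}

\begin{remark}\label{scale}
Multiplying a solution of \eqref{CL} by a constant changes only $\delta$. Hence, if \eqref{GES} holds for one $\delta>0$, it holds with the same $b_j$, $C_*$, $\alpha'$ for every $\delta>0$, and by continuity for $\delta=0$.
\end{remark}

\subsection{Preliminary Estimates}
We prove the two theorems together. Thus $\Omega$ is either $(0,1)$, with nodes in $[0,1]$, or a domain as in Theorem \ref{multi}, with $A=-\nu\Delta$ and nodes in $\Omega$. Put $\Omega'=\Omega\setminus\{x_1,\dots,x_N\}$ and $p=2d$. The semigroup $S(t)=e^{-tA}$ is a positive contraction on $L^\infty$, and
\[
\norm{S(t)f}_\infty\le C(1+t^{-1/4})\norm f_{L^p}.
\]
Solutions with bounded data are understood as mild solutions, bounded on bounded time intervals. We use the following standard fact.
\begin{itemize}
\item \textbf{Parabolic compactness.} Solutions of $v_t+Av=f$, with $v(0)$ bounded in $L^\infty$ and $f$ bounded in $L^\infty(0,T;L^p)$, are relatively compact in $C(\overline\Omega\times[\tau,T])$ for each $\tau>0$.
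\end{itemize}

\begin{lemma}\label{apriori}
Let $v_t+Av-\gamma v+Qv=f$, where $Q\ge0$ is bounded on bounded time intervals and $\norm{f(t)}_\infty\le c\norm{v(t)}_\infty$. Then, with $C$ independent of $Q$,
\[
\norm{v(t)}_\infty\le e^{(\gamma+c)(t-s)}\norm{v(s)}_\infty\quad(t\ge s),\qquad
\norm{v(s+1)}_\infty\le C\norm{v(s)}_{L^p}.
\]
If moreover $Q\ge\delta v^2$, then $\delta\norm{v(t)}_\infty^2\le\gamma+c+1/(2t)$.
\end{lemma}
\begin{proof}
By comparison,
\[
|v(t)|\le e^{\gamma(t-s)}S(t-s)|v(s)|+c\int_s^te^{\gamma(t-\tau)}\norm{v(\tau)}_\infty d\tau ,
\]
and Gronwall's inequality gives the first two bounds. The function $m>0$ defined by $\delta m^2=\gamma+c+1/(2t)$ is infinite at $t=0$ and satisfies $m'>(\gamma+c)m-\delta m^3$. By comparison, $\norm{v(t)}_\infty$ cannot reach it.
\end{proof}

In particular, the solutions considered below are global. The next lemma is the classical linear construction \cite{Tr}, with the actuators moved away from the nodes.

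\begin{lemma}\label{linear}
Assume \eqref{H}. There are $\beta_j\in C_c^\infty(\Omega')$, $\alpha_1>\alpha$ and $M\ge1$ such that $L=\gamma-A-\beta\ell$ satisfies
\[
\norm{e^{tL}f}_\infty\le Me^{-\alpha_1t}\min\{\norm f_\infty,\ (1+t^{-1/4})\norm f_{L^p}\}.
\]
\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto the span $E$ of the eigenfunctions in \eqref{H}. By the Hautus test and the pole placement theorem, there are $\beta_j^0\in E$ such that the eigenvalues of $L_0=\gamma-A-\beta^0\ell$ on $E$ have real part less than $-\alpha$. We have $(I-P)e^{tL_0}f=e^{\gamma t}S(t)(I-P)f$. The component $Pe^{tL_0}f$ solves the ordinary differential equation generated by $L_0|_E$, forced by $-\beta^0\ell$ of the first component. Hence, for some $\alpha_0>\alpha$,
\[
\norm{e^{tL_0}f}_\infty\le C_0g_0(t)\norm f_{L^p},\qquad\text{where } g_i(t)=(1+t^{-1/4})e^{-\alpha_it}.
\]
Fix $\alpha_1\in(\alpha,\alpha_0)$, so that $g_0*g_1\le Cg_1$. Choose $\beta_j\in C_c^\infty(\Omega')$ sufficiently close to $\beta_j^0$ in $L^p$. Duhamel's formula, with perturbation $(\beta^0-\beta)\ell$, then gives $\norm{e^{tL}f}_\infty\le2C_0g_1(t)\norm f_{L^p}$. The remaining bound for $t\le1$ follows from Lemma \ref{apriori}.
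\end{proof}

\subsection{Solutions Vanishing at the Nodes}
We shall need a nonlinear counterpart of \eqref{H}.
\begin{itemize}
\item[(D)] Let $q(t)\ge0$ be bounded and nonincreasing. If $v_t+Av-\gamma v+q(t)v^3=0$ and $\ell(v(t))=0$ for all $t>0$, then $\norm{v(t)}_\infty\to0$ as $t\to\infty$.
\end{itemize}
We use the unique continuation theorem \cite[Theorem 1.1]{SS}. Let $U$ be a connected open set and $Q$ locally bounded. If $v\in L^2(t_1,t_2;H^2_{\rm loc}(U))$ solves $v_t-\nu\Delta v+Qv=0$ and vanishes on $U_0\times(t_1,t_2)$ for a nonempty open $U_0\subset U$, then $v=0$.

\begin{lemma}\label{rigid}
On the interval, \eqref{H} implies {\rm(D)}.
\end{lemma}
\begin{proof}
Extend $v=\sum_mv_m(t)\phi_m$ to the real line by odd reflection at Dirichlet ends and even reflection at Neumann ends. The extension is given by the same series, has period $4$, and solves the same equation because the nonlinearity is odd. For a node $x_j$, put $v_\pm(s,t)=v(x_j\pm s,t)$ and $W=v_++v_-$. Then
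\[
W_t-\nu W_{ss}=\big(\gamma-q\,(v_+^2-v_+v_-+v_-^2)\big)W,\qquad W(0,t)=W_s(0,t)=0 .
\]
The function equal to $W$ for $s>0$ and to zero for $s<0$ is therefore locally $H^2$ in $s$ and solves the same linear equation. By unique continuation and evenness, $W=0$. But
\[
W(s,t)=2\sum_mv_m(t)\phi_m(x_j)\cos\mu_ms ,
\]
and these cosines are orthogonal in $L^2(0,4)$. Thus $v_m(t)\ell(\phi_m)=0$ for all $m$. By \eqref{H}, $v$ contains only modes with $\lambda_m>\gamma$. Testing the equation with $v$ shows that $\norm{v(t)}$ decays exponentially. Lemma \ref{apriori}, where $p=2$, gives the same for $\norm{v(t)}_\infty$.
\end{proof}

\begin{lemma}\label{cluster}
Let $x_1,x_2,\dots$ be a dense sequence in the set $\mathcal O$ of Theorem \ref{multi}. For large $N$, the first $N$ nodes satisfy \eqref{H} and {\rm(D)}.
\end{lemma}
\begin{proof}
We claim the following for large $N$. If $v_t+Av-\gamma v+Qv=0$ on $(0,1]$ with $0\le Q\le\gamma+1$, and $\ell(v(t))\equiv0$, then
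\[
\norm{v(1)}_\infty\le\tfrac12e^{-\alpha}\norm{v(0)}_\infty .
\]
Otherwise take counterexamples with $N\to\infty$ and $\norm{v(0)}_\infty=1$. Along a subsequence, $Q$ converges weakly-$*$ and $v$ converges locally uniformly for $t>0$. The limit solves an equation of the same type, vanishes on $\mathcal O\times(0,1]$ and is nonzero at $t=1$. This contradicts unique continuation.

The claim with $Q=0$ gives \eqref{H}. For $v$ as in (D), apply Lemma \ref{apriori} on $(0,t)$ with $q(t)$ in place of $\delta$. This gives $q(t)v(t)^2\le\gamma+1$ for $t\ge1$, and (D) follows by iterating the claim.
\end{proof}

\subsection{The Averaged Equation}
From now on, assume \eqref{H} and (D), and fix $\beta$ as in Lemma \ref{linear}. For each $\kappa\ge1$ choose $\rho\in C_c^\infty(\Omega')$ with
\begin{equation}\label{cut}
0\le\rho\le1,\qquad\norm{1-\rho^2}_{L^p}\le1/\kappa ,
\end{equation}
and consider
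\begin{equation}\label{AV}
w_t+Aw-\gamma w+\delta w^3+\kappa|\ell(w)|^2\rho^2w=-\beta\ell(w).
\end{equation}

\begin{lemma}\label{avg}
Let $\alpha<\alpha_2<\alpha_1$. There are $\kappa$ and $C_1\ge M$ such that every solution of \eqref{AV} satisfies $\norm{w(t)}_\infty\le C_1e^{-\alpha_2t}\norm{w(0)}_\infty$.
\end{lemma}
\begin{proof}
Lemma \ref{apriori} applies to \eqref{AV} with constants independent of $\kappa$. In particular, $\norm{w(t)}_\infty\le R$ for $t\ge1$, with $R$ independent of $\kappa$ and of the data. Put
\[
u=\ell(w),\qquad\sigma(t)=\exp\Big(-\kappa\int_0^t|u|^2d\tau\Big).
\]

\textbf{Part 1: a basin of attraction independent of $\kappa$.} The scalar $\sigma$ commutes with $e^{tL}$, so
\[
w(t)=\frac{\sigma(t)}{\sigma(s)}e^{(t-s)L}w(s)+\int_s^t\frac{\sigma(t)}{\sigma(\tau)}e^{(t-\tau)L}\big[\kappa|u|^2(1-\rho^2)w-\delta w^3\big]d\tau .
\]
Both quotients are at most one. By \eqref{cut}, the bracket has $L^p$ norm at most $C\norm w_\infty^3$. Hence $X(t)=\sup_{s\le\tau\le t}e^{\alpha_2(\tau-s)}\norm{w(\tau)}_\infty$ satisfies
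\[
X(t)\le M\norm{w(s)}_\infty+CX(t)^3 ,
\]
with $C$ independent of $\kappa$. A continuity argument yields $r>0$, independent of $\kappa$, such that for $t\ge s>0$
\begin{equation}\label{basin}
\norm{w(s)}_\infty\le r\quad\Longrightarrow\quad\norm{w(t)}_\infty\le2Me^{-\alpha_2(t-s)}\norm{w(s)}_\infty .
\end{equation}

\textbf{Part 2: entering the basin.} We claim that, for some $\kappa$, every solution has $\norm{w(s)}_\infty\le r$ at some $s\in[1,1+\kappa]$. Suppose not. After a shift in time, we obtain a sequence $\kappa\to\infty$ and solutions with
\[
r<\norm{w(t)}_\infty\le R\qquad(0\le t\le\kappa).
\]
For $t\le\kappa-1$, Lemma \ref{apriori} bounds $\norm{w(t)}_{L^p}$ from below. Since $\norm w_{L^p}^p\le R^{p-2}\norm w^2$, it follows from \eqref{cut} that $\norm{\rho w(t)}\ge r_1$ for large $\kappa$, with a fixed $r_1>0$. Testing \eqref{AV} with $w$ gives
\[
\frac12\frac d{dt}\norm w^2+\kappa|u|^2\norm{\rho w}^2\le C .
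\]
Therefore, for each $T$ and all large $\kappa$,
\[
\kappa\int_0^T|u|^2dt\le C(1+T).
\]
So $u\to0$ in $L^2(0,T)$, and $\sigma$ is bounded below on $[0,T]$. The functions $v=w/\sigma$ are uniformly bounded there and satisfy
\[
v_t+Av-\gamma v+\delta\sigma^2v^3=\sigma^{-1}\big[\kappa|u|^2(1-\rho^2)w-\beta u\big].
\]
The right-hand side has $L^p$ norm at most $C_T|u|$. It is thus bounded in $L^\infty(0,T;L^p)$ and tends to zero in $L^2(0,T;L^p)$.

By Helly's theorem and parabolic compactness, along a subsequence, $\delta\sigma^2$ converges pointwise to a nonincreasing $q$, and $v$ converges locally uniformly for $t>0$. The limit satisfies the hypotheses of (D). Since $\sigma\le1$, it also satisfies $\norm{v(t)}_\infty\ge r$ for all $t>0$. This contradiction proves the claim.

The lemma follows from \eqref{basin} and the growth bound of Lemma \ref{apriori} on $[0,1+\kappa]$.
\end{proof}

\subsection{Oscillating Actuators}
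Fix $\kappa$ and $\rho$ as in Lemma \ref{avg}, and a unit vector $\mathbf e\in\mathbb R^d$. For $\omega\ge1$ define
\begin{equation}\label{act}
b_j=\beta_j+KA\Psi_j,\quad\Psi_j=\sqrt2\,\rho\sin(\omega_j\mathbf e\cdot x),\quad\omega_j=(2j-1)\omega,\quad K=\sqrt{\kappa/(3\delta)},
\end{equation}
and put $\Lambda_j=\nu\omega_j^2$. A sum of three odd integers cannot vanish. The Riemann--Lebesgue lemma therefore gives, weakly-$*$ in $L^\infty$ as $\omega\to\infty$,
\begin{equation}\label{weak}
\Psi_i\rightharpoonup0,\qquad\Psi_i^2\rightharpoonup\rho^2,\qquad\Psi_i\Psi_j\rightharpoonup0\ \ (i\ne j),\qquad\Psi_i\Psi_j\Psi_l\rightharpoonup0\ \ (\text{all }i,j,l).
\end{equation}

\begin{lemma}\label{kernel}
Write $S(t)A\Psi_j=\Lambda_je^{-\Lambda_jt}\Psi_j+\mathcal R_j(t)$. Then $\int_0^T\norm{\mathcal R_j}_\infty dt\le C_T/\omega$ for each $T>0$.
\end{lemma}
\begin{proof}
For $f\in C_c^\infty(\Omega)$,
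\begin{equation}\label{duh}
S(t)f=e^{-\Lambda_jt}f-\int_0^te^{-\Lambda_j(t-\tau)}S(\tau)(A-\Lambda_j)f\,d\tau .
\end{equation}
Take $f=\zeta e^{i\omega_j\mathbf e\cdot x}$ with $\zeta\in C_c^\infty(\Omega)$, and put $J(\zeta)=\int_0^T\norm{S(t)f}_\infty dt$. Since $(A-\Lambda_j)f=-\nu(2i\omega_j\partial_{\mathbf e}\zeta+\Delta\zeta)e^{i\omega_j\mathbf e\cdot x}$, we get
\[
J(\zeta)\le\Lambda_j^{-1}\norm\zeta_\infty+2\omega_j^{-1}J(\partial_{\mathbf e}\zeta)+\omega_j^{-2}J(\Delta\zeta).
\]
Starting from $J(\zeta)\le T\norm\zeta_\infty$ and using this inequality twice, we find $J(\zeta)=O(\omega^{-2})$ for every $\zeta$. Hence $G(t)=S(t)(A-\Lambda_j)\Psi_j$ satisfies $\int_0^T\norm G_\infty dt=O(\omega^{-1})$. By \eqref{duh}, $\mathcal R_j=G-(\Lambda_je^{-\Lambda_j\cdot})*G$, which proves the lemma.
\end{proof}

The actuators have size $\omega^2$. Nevertheless, the closed loop has an absorbing ball independent of $\omega$, because the cubic term shields the sensors from the actuators.

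\begin{lemma}\label{absorb}
There is $R_1$, independent of $\omega$ and $y_0$, such that the solutions of \eqref{CL} with the actuators \eqref{act} satisfy $\norm{y(t)}_\infty\le R_1$ for $t\ge2$.
\end{lemma}
\begin{proof}
Each node is the center of a cube, independent of $\omega$, on which all actuators vanish. For a node at an end of the interval, we first reflect $y$ as in Lemma \ref{rigid}. On this cube consider the barrier of Keller--Osserman type \cite{Ke,Os}
\[
U=\sqrt{2\gamma/\delta}+(\delta t)^{-1/2}+2\sqrt{\nu/\delta}\sum_F\operatorname{dist}(x,F)^{-1},
\]
where $F$ runs over the faces. Each nonconstant summand $U_i$ solves $(\partial_t-\nu\Delta)U_i=-\frac\delta2U_i^3$. Therefore
\[
(\partial_t-\nu\Delta)U\ge-\tfrac\delta2U^3\ge\gamma U-\delta U^3 .
\]
Since $U$ is infinite on the parabolic boundary, $|y|\le U$. Thus $u=\ell(y)$ is bounded for $t\ge1$, uniformly in $\omega$ and $y_0$.

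Let $s\ge1$. By Lemma \ref{kernel},
\[
z(t)=-K\sum_j\int_s^tS(t-\tau)A\Psi_j\,u_j(\tau)\,d\tau
\]
is uniformly bounded on $[s,s+1]$. The function $v=y-z$ solves
\[
v_t+Av=\gamma(v+z)-\delta(v+z)^3-\beta u .
\]
For a uniform constant $R_0$, the right-hand side is at most $-\frac\delta2v^3$ when $v\ge R_0$. Hence $v\le R_0+(\delta(t-s))^{-1/2}$ by comparison, and the same bound holds for $-v$. Take $t=s+1$.
\end{proof}

\begin{lemma}\label{homog}
Let $\alpha<\alpha'<\alpha_2$. For all large $\omega$, the actuators \eqref{act} give \eqref{GESinf}.
\end{lemma}
\begin{proof}
Choose $T$ such that
\begin{equation}\label{T}
(1+\sqrt2NK)C_1e^{-\alpha_2T}<e^{-\alpha'T}.
\end{equation}
By the growth bound of Lemma \ref{apriori}, it suffices to show that, for large $\omega$, all solutions satisfy $\norm{y(s+T)}_\infty\le e^{-\alpha'T}\norm{y(s)}_\infty$ for all $s\ge2$.

Suppose this fails along a sequence $\omega\to\infty$. Shift each offending time $s$ to zero, and divide the solution by $\sqrt\varepsilon=\norm{y(s)}_\infty$. The new functions, again called $y$, solve \eqref{CL} with cubic coefficient $\varepsilon\delta$. By Lemma \ref{absorb},
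\begin{equation}\label{norma}
\norm{y(0)}_\infty=1,\qquad\norm{y(T)}_\infty>e^{-\alpha'T},\qquad\varepsilon y^2\le R_1^2 .
\end{equation}
With $u=\ell(y)$, Duhamel's formula and Lemma \ref{kernel} give
\begin{equation}\label{split}
y=v+\sum_js_j\Psi_j+z,\qquad s_j=-K(\Lambda_je^{-\Lambda_j\cdot})*u_j,\qquad z=-K\sum_j\mathcal R_j*u_j ,
\end{equation}
where
\begin{equation}\label{slow}
v(t)=S(t)y(0)+\int_0^tS(t-\tau)\big[\gamma y-\varepsilon\delta y^3-\beta u\big]d\tau .
\end{equation}

We first bound $y$ on $[0,T]$. Let $y^*(t)$ and $u^*(t)$ be the suprema of $\norm y_\infty$ and $|u|$ over $[0,t]$. Then
\[
\norm{v(t)}_\infty\le1+C\int_0^ty^*d\tau,\qquad|s_j(t)|\le Ku^*(t),\qquad\norm{z(t)}_\infty\le Cu^*(t)/\omega .
\]
Since $\ell(\Psi_j)=0$, we have $u=\ell(v)+\ell(z)$. For large $\omega$ the second term can be absorbed. Thus $u^*(t)$, and then $y^*(t)$, are at most $C(1+\int_0^ty^*d\tau)$. By Gronwall's inequality, $y^*(T)$ is bounded uniformly in $\omega$.

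Pass to a subsequence such that $\varepsilon\to\varepsilon_*\ge0$, $y(0)\rightharpoonup w_0$ weakly-$*$, and $v\to w$ uniformly on $\overline\Omega\times[\tau,T]$ for every $\tau>0$. Then $z\to0$, $u\to\ell(w)$ and $s_j\to-Kw(x_j,\cdot)$, locally uniformly on $(0,T]$. By \eqref{weak} and \eqref{split}, for each $t\in(0,T]$,
\[
y\rightharpoonup w,\qquad\delta y^3\rightharpoonup\delta w^3+\kappa|\ell(w)|^2\rho^2w .
\]
Dominated convergence in \eqref{slow} shows that $w$ is the mild solution of
\[
w_t=Lw-\varepsilon_*\big(\delta w^3+\kappa|\ell(w)|^2\rho^2w\big),\qquad w(0)=w_0,\quad\norm{w_0}_\infty\le1 .
\]
If $\varepsilon_*>0$, then $\sqrt{\varepsilon_*}\,w$ solves \eqref{AV} and Lemma \ref{avg} applies. If $\varepsilon_*=0$, Lemma \ref{linear} applies. In both cases $\norm{w(T)}_\infty\le C_1e^{-\alpha_2T}$. By \eqref{split} and \eqref{T},
\[
\limsup\norm{y(T)}_\infty\le(1+\sqrt2NK)\norm{w(T)}_\infty<e^{-\alpha'T},
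\]
which contradicts \eqref{norma}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{multi}]
Theorem \ref{multi} follows from Lemmas \ref{cluster} and \ref{homog}.

On the interval, assume \eqref{H}. Lemmas \ref{rigid} and \ref{homog} give \eqref{GESinf}. For $y_0\in L^2$, the solution is bounded at positive times, and \eqref{gar} gives $\norm{y(t)}\le e^{c_bt}\norm{y_0}$. By Lemma \ref{apriori}, $\norm{y(1)}_\infty\le C\min\{1,\norm{y_0}\}$. Applying \eqref{GESinf} from time $1$ yields both estimates of Theorem \ref{main}.

Conversely, assume \eqref{GES}. By Remark \ref{scale}, it holds for $\delta=0$. If $\ell(\phi_m)=0$, then $e^{(\gamma-\lambda_m)t}\phi_m$ solves this linear problem, so $\lambda_m\ge\gamma+\alpha'$. This proves \eqref{H}. Finally, the zeros of the $\phi_m$ are rational and do not include a Neumann endpoint.
\end{proof}

\begin{remark}
Suppose that $N$ is smaller than the number of unstable modes. Then some nonzero combination $y_0$ of these modes has $\ell(y_0)=0$, and $\norm{y(t)}$ increases initially if $y_0$ is small. The count in \cite{AT} is therefore necessary for monotone decay of the $L^2$ norm, which is what the energy method of \cite{AT,SK} proves. With fewer nodes, $C_*>1$ is unavoidable.
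\end{remark}

\subsection{Point Actuators}
The question in \cite{LT} can also be read as asking for Dirac actuators at the nodes, as in \cite[Section 6]{AT}. For static linear laws the answer is then negative.

\begin{theorem}\label{point}
For each $N$ there is $\Gamma_N$ with the following property. If $\gamma/\nu>\Gamma_N$, then for all $x_1,\dots,x_N\in(0,1)$ and all $G\in\mathbb R^{N\times N}$ the operator
\[
y\mapsto\nu y_{xx}+\gamma y-\sum_{i,j}G_{ij}y(x_j)\boldsymbol\delta_{x_i},
\]
under any of the conditions \eqref{BC}, has an eigenvalue with real part at least $3\gamma/4$. Here $\boldsymbol\delta_x$ is the Dirac mass at $x$.
\end{theorem}
\begin{proof}
Write the eigenvalue as $\gamma+\nu z^2$, and seek the eigenfunction in the form
\[
y=c_0\varphi+\sum_{i=1}^Nc_iz^{-1}\sinh\big(z(x-x_i)_+\big),
\]
where $\varphi=z^{-1}\sinh zx$ or $\cosh zx$, according to the condition at $0$. The condition at $1$ and the relations $c_i-\nu^{-1}\sum_jG_{ij}y(x_j)=0$ form a linear system for $(c_0,\dots,c_N)$. Its determinant $\mathcal D(z)$ is even and entire, and each of its zeros gives an eigenvalue.

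Each matrix entry, multiplied by $z$, is a sum of at most $2N+1$ terms $cz^me^{sz}$ with $s$ real and $0\le m\le2$. Hence
\[
z^{N+1}\mathcal D(z)=\sum_lP_l(z)e^{s_lz},\qquad\sum_l(1+\deg P_l)\le n_N ,
\]
where the $s_l$ are real and distinct, the $P_l$ are nonzero polynomials, and $n_N$ depends only on $N$. Eliminating $c_0$ gives $\mathcal D=\mathcal D_0\det(I+\nu^{-1}G\mathcal G_z)$. Here $\mathcal D_0$ is $\cosh z$, $z^{-1}\sinh z$ or $z\sinh z$, and $\mathcal G_z$ is the matrix of values at the nodes of the Green function of $z^2-\partial_x^2$. Since $\mathcal G_z\to0$ as $z\to+\infty$, we have $\max s_l=1$. By evenness, $\min s_l=-1$.

By \cite[Part III, Problem 206.2]{PS}, such an exponential polynomial has at least $(\max s_l-\min s_l)H/(2\pi)-n_N$ zeros, counted with multiplicity, in any closed horizontal strip of height $H$. If $\sqrt{\gamma/\nu}>\pi(n_N+N+1)$, it follows that $\mathcal D$ has a zero with $|\operatorname{Im}z|\le\frac12\sqrt{\gamma/\nu}$. For this zero, $\operatorname{Re}(\gamma+\nu z^2)\ge3\gamma/4$.
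\end{proof}

\section{Finite Element Approximation}
We return to the interval. Fix $b_j\in C_c^\infty(0,1)$ satisfying \eqref{GES}, and fix $\alpha''\in(\alpha,\alpha')$. Constants may now depend on the $b_j$, but not on $h$ or $k$. The form $a$ need not be positive, so the energy argument of \cite{SK} is not available. We transfer stability from the continuous problem instead, in the spirit of \cite{La}.

Take any partition of $[0,1]$ with mesh size $h$ whose vertices include the nodes $x_j$. Let $S_h\subset V$ be the space of continuous piecewise linear functions, and $\Pi_h$ the nodal interpolant. For $v\in V\cap H^2$, the error $\eta=v-\Pi_hv$ satisfies
\begin{equation}\label{int}
(\eta_x,\chi_x)=0\quad\forall\chi\in S_h,\qquad\ell(\eta)=0,\qquad\norm\eta\le Ch^2\norm v_2 .
\end{equation}

\subsection{Backward Euler Method}
Let $t_n=nk$ and $\db Y^n=(Y^n-Y^{n-1})/k$. Given $Y^0\in S_h$, we seek $Y^n\in S_h$ such that
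\begin{equation}\label{BE}
(\db Y^n,\chi)+a(Y^n,\chi)+\delta((Y^n)^3,\chi)=0\qquad\forall\chi\in S_h .
\end{equation}
We always assume $4k\max\{c_b,\alpha',1\}\le1$. By \eqref{gar}, the left-hand side of \eqref{BE} is a continuous, strongly monotone function of $Y^n$. The scheme therefore has a unique solution.

Put $\mathcal E(v)=\frac\nu2\norm{v_x}^2+\frac\delta4\norm v_{L^4}^4$. Choosing $\chi=Y^n$ and $\chi=\db Y^n$, and using the convexity of $\mathcal E$, we obtain
\begin{align}
\db\norm{Y^n}^2+\nu\norm{Y^n}_1^2+2\delta\norm{Y^n}_{L^4}^4&\le2c_b\norm{Y^n}^2,\label{e1}\\
\tfrac12\norm{\db Y^n}^2+\db\mathcal E(Y^n)&\le C\norm{Y^n}_1^2 .\label{e2}
\end{align}
Sum \eqref{e1}, and then sum \eqref{e2} multiplied by $t_{n-1}$. For $t_n\le T$ this gives
\begin{equation}\label{smooth}
\norm{Y^n}\le e^{2c_bt_n}\norm{Y^0},\qquad
t_n\norm{Y^n}_1^2+k\sum_{i=1}^nt_{i-1}\norm{\db Y^i}^2\le C_T\norm{Y^0}^2 ,
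\end{equation}
with $C_T$ independent of $\delta\ge0$.

\begin{theorem}\label{dstab}
There are $h_0,k_0,C>0$ such that, for $h\le h_0$ and $k\le k_0$,
\[
\norm{Y^n}\le Ce^{-\alpha''t_n}\norm{Y^0}\qquad\text{for all }Y^0\in S_h,\ n\ge0 .
\]
\end{theorem}
\begin{proof}
Let $R^2=(c_b+2\alpha')/\delta$. If $\norm{Y^n}>R$, then \eqref{e1} and $\norm{Y^n}\le\norm{Y^n}_{L^4}$ give $(1+4\alpha'k)\norm{Y^n}^2\le\norm{Y^{n-1}}^2$. Hence $\norm{Y^n}\le e^{-\alpha'k}\norm{Y^{n-1}}$. So the ball of radius $R$ is invariant, and solutions decay at rate $\alpha'$ until they enter it.

Choose $T$ with $C_*e^{-\alpha'T}<e^{-\alpha''T}$, and put $m=\lceil T/k\rceil$. By \eqref{smooth} and iteration, it suffices to prove, for small $h$ and $k$, that
\[
\norm{Y^m}\le e^{-\alpha''t_m}\norm{Y^0}\qquad\text{whenever }\norm{Y^0}\le R .
\]
Suppose this fails along a sequence $h,k\to0$. The functions $Z^n=Y^n/\norm{Y^0}$ solve \eqref{BE} with cubic coefficient $\delta\norm{Y^0}^2$, which we may assume converges to some $\delta_*\ge0$.

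By \eqref{smooth}, their piecewise linear interpolants in time are bounded in $L^\infty(\tau,T+1;V)\cap H^1(\tau,T+1;L^2)$ for each $\tau>0$. A subsequence converges to some $z$, weakly-$*$ in these spaces and uniformly on $[0,1]\times[\tau,T+1]$. The piecewise constant interpolants have the same limit. Testing \eqref{BE} with $\Pi_h\chi$, $\chi\in V$, shows that $z$ solves \eqref{CL} for $t>0$, with coefficient $\delta_*$. Moreover $\norm{z(\tau)}\le e^{2c_b\tau}$. By \eqref{GES} and Remark \ref{scale},
\[
e^{-\alpha''T}\le\norm{z(T)}\le C_*e^{-\alpha'(T-\tau)}e^{2c_b\tau}.
\]
Letting $\tau\to0$ contradicts the choice of $T$.
\end{proof}

\subsection{Error Estimates}
We assume that $y_0\in D(A)$ and $Ay_0\in V$. In this subsection, constants may depend on $y_0$.

\begin{lemma}\label{reg}
For all $t\ge0$,
\[
\norm{y(t)}_2^2+\int_t^{t+1}\big(\norm{y_t}_2^2+\norm{y_{tt}}^2\big)ds\le Ce^{-2\alpha't}.
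\]
\end{lemma}
The proof is given in the Appendix.

\begin{theorem}\label{err}
Let $y_0\in D(A)$, $Ay_0\in V$ and $Y^0=\Pi_hy_0$. For $h\le h_0$, $k\le k_0$ and all $n\ge0$, the state and the control input satisfy
\[
\norm{y(t_n)-Y^n}+\norm{B\ell(y(t_n))-B\ell(Y^n)}_\infty\le Ce^{-\alpha t_n}(h^2+k).
\]
\end{theorem}
\begin{proof}
Put $y^n=y(t_n)$, $\tilde y^n=\Pi_hy^n$, $\eta^n=y^n-\tilde y^n$ and $\theta^n=Y^n-\tilde y^n$. Then $\theta^0=0$ and, by \eqref{int},
\begin{equation}\label{th}
(\db\theta^n,\chi)+a(\theta^n,\chi)+\delta\big((Y^n)^3-(\tilde y^n)^3,\chi\big)=(r^n,\chi)\qquad\forall\chi\in S_h,
\end{equation}
where
\[
r^n=y_t(t_n)-\db y^n+\db\eta^n-\gamma\eta^n+\delta\big((y^n)^3-(\tilde y^n)^3\big).
\]
Taylor's formula and \eqref{int} give
\[
k\norm{r^n}^2\le C\int_{t_{n-1}}^{t_n}\big(k^2\norm{y_{tt}}^2+h^4\norm{y_t}_2^2\big)ds+Ckh^4\norm{y^n}_2^2 .
\]
Hence, by Lemma \ref{reg},
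\begin{equation}\label{res}
k\sum_{n\ge1}e^{2\alpha''t_n}\norm{r^n}^2\le C(h^2+k)^2 .
\end{equation}
Theorem \ref{dstab} and \eqref{e1} give $k\sum_n\norm{Y^n}_1^2\le C$, and then \eqref{e2} gives $\norm{Y^n}_1\le C$. The numbers $d_n=\norm{Y^n}_\infty^2+\norm{\tilde y^n}_\infty^2$ therefore satisfy
\begin{equation}\label{dn}
\sup_nd_n+k\sum_{n\ge1}d_n\le C .
\end{equation}

As in Remark \ref{scale}, Theorem \ref{dstab} also holds for the linear scheme with $\delta=0$. The discrete Duhamel formula for \eqref{th} thus yields
\[
\norm{\theta^n}\le Ck\sum_{i=1}^ne^{-\alpha''(t_n-t_i)}\big(\norm{r^i}+d_i\norm{\theta^i}\big).
\]
Taking $\chi=\theta^i$ in \eqref{th} and using monotonicity, we have $\norm{\theta^i}\le2(\norm{\theta^{i-1}}+k\norm{r^i})$. Fix $\tilde\alpha\in(\alpha,\alpha'')$. By \eqref{res} and the Cauchy--Schwarz inequality,
\[
e^{\tilde\alpha t_n}\norm{\theta^n}\le C(h^2+k)+Ck\sum_{i=1}^nd_i\,e^{\tilde\alpha t_{i-1}}\norm{\theta^{i-1}} .
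\]
The discrete Gronwall inequality and \eqref{dn} give
\begin{equation}\label{thL2}
\norm{\theta^n}\le Ce^{-\tilde\alpha t_n}(h^2+k).
\end{equation}

Next, the choices $\chi=\theta^n$ and $\chi=\db\theta^n$ in \eqref{th}, together with \eqref{dn}, give
\[
\db\norm{\theta^n}^2+\nu\norm{\theta^n}_1^2\le C\big(\norm{\theta^n}^2+\norm{r^n}^2\big),\qquad
\db\norm{\theta_x^n}^2\le C\big(\norm{\theta^n}_1^2+\norm{r^n}^2\big).
\]
Multiply both by $ke^{2\alpha t_n}$ and sum by parts. By \eqref{res} and \eqref{thL2}, the first gives $k\sum_ne^{2\alpha t_n}\norm{\theta^n}_1^2\le C(h^2+k)^2$. The second then gives $\norm{\theta^n}_1\le Ce^{-\alpha t_n}(h^2+k)$. Since $y^n-Y^n=\eta^n-\theta^n$ and $\ell(y^n)-\ell(Y^n)=-\ell(\theta^n)$, the theorem follows from \eqref{int} and Lemma \ref{reg}.
\end{proof}

\begin{remark}
For fixed $h$, the solutions of \eqref{BE} converge to the semi-discrete Galerkin solution as $k\to0$. Both theorems therefore hold for the semi-discrete scheme, with error bound $Ce^{-\alpha t}h^2$.
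\end{remark}

\section{Examples}
The following are consequences of Theorem \ref{main} for parameter values used in \cite{SK}. They are not numerical experiments.

\begin{example}
Let $\nu=0.1$ and $\gamma=\delta=9$, with the mixed conditions \eqref{mixed}. There are three unstable modes. For every prescribed rate, a feedback $-y(1,t)b(x)$ stabilizes all solutions at that rate.
\end{example}

\begin{example}
Let $\nu=1$ and $\gamma=\delta=150$, for which five nodal controllers are used in \cite{SK}. Under the Neumann conditions \eqref{neu}, the unstable modes are $\cos m\pi x$ with $0\le m\le3$. A globally exponentially stabilizing feedback $-y(x_1,t)b(x)$ exists if and only if
\[
x_1\notin\{\tfrac16,\tfrac14,\tfrac12,\tfrac34,\tfrac56\}.
\]
\end{example}

In both examples, $K$, $\omega$, $h_0$ and $k_0$ come from compactness arguments, and we do not estimate them. The construction also uses the fact that the target state is zero. It makes no claim about tracking other solutions.

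\section*{Appendix}
We prove Lemma \ref{reg}. By \eqref{GES} and Lemma \ref{apriori}, $\norm{y(t)}_\infty\le Ce^{-\alpha't}$. The functions $y$ and $y_t$ solve $v_t+Av=F(t)v$, with $F=\gamma-\delta y^2-B\ell$ and $F=\gamma-3\delta y^2-B\ell$, respectively. In both cases $\norm{F(t)v}\le C\norm v_1$. For $v_t+Av=F(t)v+f$, testing with $v+Av$ gives the following estimate, which is justified by Galerkin approximation:
\[
\sup_{[s,s+3]}\norm v_1^2+\int_s^{s+3}\big(\norm v_2^2+\norm{v_t}^2\big)dt\le C\norm{v(s)}_1^2+C\int_s^{s+3}\norm f^2dt .
\]

\textbf{Part 1.} By assumption, $y_0$ and $y_t(0)=-Ay_0+\gamma y_0-\delta y_0^3-B\ell(y_0)$ belong to $V$. The estimate with $s=0$ and $f=0$ therefore bounds its left-hand side for both $v=y$ and $v=y_t$.

\textbf{Part 2.} Apply the estimate to $(t-s)v$, for which $f=v$. This gives
\[
\sup_{[s+1,s+3]}\norm v_1^2+\int_{s+1}^{s+3}\big(\norm v_2^2+\norm{v_t}^2\big)dt\le C\int_s^{s+3}\norm v^2dt .
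\]
With $v=y$, we obtain $\int_s^{s+3}\norm{y_t}^2dt\le Ce^{-2\alpha's}$ for $s\ge1$. With $v=y_t$, and Part 1 for $t\le2$, we then obtain
\[
\norm{y_t(t)}_1^2+\int_t^{t+1}\big(\norm{y_t}_2^2+\norm{y_{tt}}^2\big)ds\le Ce^{-2\alpha't}\qquad(t\ge0).
\]
Finally, \eqref{CL} gives $\norm y_2\le C(\norm{y_t}+\norm y_\infty)$. \qed

\end{document}
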